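# On Correctness of Automatic Differentiation for Implicitly Defined Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many programs given to autodiff systems call a solver: they find a root, a fixed point or a minimiser, and go on computing with it. Lee, Yu, Rival and Yang proved that autodiff is correct almost everywhere for explicit programs over piecewise analytic (PAP) primitives. Existing results for solvers need an invertible Jacobian, a constraint qualification, or a similar nondegeneracy condition. We show that no such condition is necessary. We first give examples in which these conditions fail at every input, and no bounded number of derivatives makes up for them. We then define a derivative rule, based on deflation, for every primitive that returns an isolated root, a choice-independent quantity, or a local optimum of a PAP problem. The rule terminates at every input, and programs that use it obtain correct derivatives of every order almost everywhere. Neither continuity nor uniqueness of solutions is assumed. Finally, we show that the conjecture of Lee et al. on gradient descent fails even with randomly scaled step sizes.

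## 1 Introduction

Autodiff systems differentiate a program by applying the chain rule to the operations it executes. Lee et al. [1] justified this practice for non-differentiable programs. If every primitive is *piecewise analytic under analytic partition* (PAP), the result is the true derivative at almost every input [1, Theorem 12 and Corollary 13]. Later work added recursion and higher-order functions [2, 3].

These theorems concern primitives given by explicit formulas. Equilibrium layers, optimisation layers and bilevel objectives are instead defined by a problem that a solver must solve. The correctness results we know for them assume that the problem is nondegenerate [7–10]. This leaves a question: can autodiff be correct for such programs with no nondegeneracy assumption at all?

One might hope that degeneracy is confined to a null set of inputs. It is not, since a solver can place its answer on a kink or a singularity for every input. Nevertheless, our answer is positive. We extend the theorem of [1] from PAP primitives to *implicit primitives*, which return locally optimal solutions of arbitrary PAP problems. Their derivative rule uses only the solver's answer at the current input, and differentiates the active constraints there until they determine the derivative. For every order, it terminates at every input and yields an *intensional jet*. These jets obey a chain rule and agree with Taylor polynomials almost everywhere. Outside a null set of inputs, the rule fails to terminate at a feasible point only if that point does not determine a derivative.

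We use the terminology of [1]. An *analytic set* is defined by finitely many conditions $g>0$ or $g\le0$, where each $g$ is analytic on an open domain that must contain the point. Analytic sets include open sets and zero sets, and are closed under finite intersections and analytic preimages. A *PAP representation* of $f:\mathcal X\to\mathbb R^q$ is a countable family $\{\langle A^i,f^i\rangle\}$ in which the analytic sets $A^i$ partition $\mathcal X$, each $f^i$ is analytic near $A^i$, and $f=f^i$ on $A^i$. The function equal to $Df^i$ on $A^i$ is an *intensional derivative* of $f$. We call a subset of $\mathbb R^n$ *thin* if countably many analytic submanifolds of dimension less than $n$ cover it. Thin sets are null. Proofs not given in the main text are in the appendix.

## 2 Challenges

We keep the notion of correctness used in [1].

**Definition 1 (Correctness).** An autodiff system is *correct* if, whenever a program denotes a measurable and almost-everywhere differentiable function, the system returns its derivative at almost every input.

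Three claims would make it easy to extend correctness to solvers. All three are false.

**Claim 1.** If a PAP problem has a unique solution that depends analytically on the input, then linearising the problem gives the derivative at almost every input.

**Proposition 1.** *There are a PAP equation and a polynomial minimisation problem, each with the unique solution $y=x$, such that for every $x$ autodiff gives the equation a zero Jacobian and the minimisation problem has no Lagrange multiplier.*

*Proof.* Take $\mathrm{relu}(y-x)-\mathrm{relu}(x-y)=0$ with the usual rule $\mathrm{relu}'(0)=0$. For the second problem, minimise $y$ subject to $(y-x)^2\le0$. At $y=x$ the constraint has zero gradient and the objective does not. ∎

**Claim 2.** A fixed number of higher derivatives repairs this failure.

**Proposition 2.** *Fix $K$. No measurable function of $x$, the solution $y$, and the derivatives of $c$ up to order $K$ at $(x,y)$ gives $dy/dx$ almost everywhere for all uniquely solvable polynomial equations $c(x,y)=0$.*

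*Proof.* For $c=(y-ax-b)^{K+1}$ all these derivatives vanish. We would thus have a measurable $R$ with $R(x,ax+b)=a$ for all $a,b$ and almost all $x$. By Fubini's theorem, $R=a$ almost everywhere in the plane for each $a$, which is absurd. ∎

**Claim 3.** The minimum of a PAP function over some of its variables is differentiable almost everywhere.

**Proposition 3.** *There is a PAP function $o:\mathbb R^2\to\mathbb R$ such that $\min_y o(x,y)$ is always attained and is non-differentiable on a set of positive measure.*

*Proof.* The composite function $F$ in the proof of [1, Proposition 1] vanishes on a Cantor set of measure $1/2$ and is non-differentiable there. On the $j$-th gap it equals a concave quadratic $p_j$ that vanishes at both ends of the gap. Let $o(x,y)=-p_j(x)$ if $y=j\in\mathbb Z_{>0}$, and $o(x,y)=0$ otherwise. Then $\min_y o=-F$ on $(0,1)$. ∎

A general rule must therefore use derivatives of unbounded order. Its correctness proof must also cope with functions that are not PAP.

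## 3 Implicit Primitive, Intensional Jet and Deflation

**Definition 2 (Implicit Primitive).** A *problem* is a PAP function $h:\mathcal X\to\mathbb R^q$ on a set $\mathcal X\subseteq\mathbb R^n\times\mathbb R^m$, together with a representation and the conditions defining its pieces. Points $(x,y)\in\mathcal X$ are *feasible*; $x$ is the input and $y$ is the vector of unknowns.

A feasible $(x,y)$ is *locally optimal* if $h(x,y')\ge h(x,y)$ in the lexicographic order for all feasible $(x,y')$ with $y'$ near $y$. A *solver* is any function $s:\mathbb R^n\to\mathbb R^m$ such that $(x,s(x))$ is always locally optimal. An *implicit primitive* is a coordinate of $x\mapsto h(x,s(x))$. It is *determinate* if $h(x,y)$ depends only on $x$.

If $c$ and $h$ are PAP, then $h$ restricted to $\{c=0\}$ is a problem: intersect the pieces and add the equations. An inequality $g\le0$ can be written as $\mathrm{relu}(g)=0$. The definition covers:

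- isolated roots and fixed points, however singular, with $h=y$;
- any PAP quantity that is the same for all solutions, even a continuum of them;
- locally minimal values of an objective $o$, with $h=o$;
- local minimisers, with $h=\langle o,y\rangle$ and lexicographic tie-breaking;
- optimistic and pessimistic bilevel values of a loss $\ell$, with $h=\langle o,\pm\ell\rangle$;
- all PAP functions on $\mathbb R^n$, with $m=0$.

From now on, fix an order $k\ge1$.

**Definition 3 (Intensional Jet).** A *sheet* is a pair $\langle A,\varphi\rangle$ of an analytic set $A$ and a map $\varphi$ analytic near $A$. A polynomial map $T$ of degree at most $k$ *osculates* the sheet at $x\in A$ if
$$|\varphi(x')-T(x')|\le C|x'-x|^{k+1}$$
for some $C$ and all $x'\in A$ near $x$, including $x'=x$.

An *intensional $k$-jet* of $f:\mathbb R^n\to\mathbb R^q$ is a family $(T_x)_{x\in\mathbb R^n}$ with $T_x(x)=f(x)$ for which there are countably many sheets such that each $T_x$ osculates one of them at $x$. The jet is *exact* if the sheets can be chosen with $\varphi=f$ on $A$.

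Unlike the pieces of a PAP representation, sheets may overlap and disagree, and $T_x$ has to match $\varphi$ only along $A$. This is still enough for correctness.

**Proposition 4.** *Let $(T_x)$ be an intensional $k$-jet of $f$.*

*(a) At almost every $x$ where $f$ is $k$ times differentiable, $T_x$ is its Taylor polynomial.*

*(b) If $f$ is measurable, then for almost every $x$, $T_x$ is its approximate Taylor polynomial: $f(x')-T_x(x')=o(|x'-x|^k)$ along a set of density one at $x$.*

*(c) For any curve $\gamma:\mathbb R\to\mathbb R^n$, we have $(f\circ\gamma)'(t)=DT_{\gamma(t)}(\gamma(t))\,\gamma'(t)$ at all but countably many $t$ where both $\gamma$ and $f\circ\gamma$ are differentiable.*

*(d) If the jet is exact, then for every $x$ outside a thin set, $f$ is analytic near $x$ and $T_x$ is its Taylor polynomial.*

*Proof.* Let $\langle A^j,\varphi^j\rangle$ be the sheets, and let $X_j$ be the set of $x$ at which $T_x$ osculates the $j$-th one. The sets $X_j$ cover $\mathbb R^n$, and $f=\varphi^j$ on $X_j$.

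At a non-interior point of $A^j$, some defining function vanishes without vanishing identically nearby. So $Z=\bigcup_j(A^j\setminus\operatorname{int}A^j)$ is thin by Lemma 12. For $x\in X_j\setminus Z$, $T_x$ is the Taylor polynomial of $\varphi^j$. This proves (d). Lebesgue's density theorem applied to $\{f=\varphi^j\}$ then proves (b).

For (a), almost every $x\in X_j\setminus Z$ is a point of outer density one of $X_j$. If $f$ has Taylor polynomial $P$ at such an $x$, then $P-T_x=o(|x'-x|^k)$ along $X_j$. If $P\ne T_x$, the lowest homogeneous part of $P-T_x$ at $x$ gives $|P-T_x|\ge c|x'-x|^k$, with $c>0$, on an open cone near $x$. Then $X_j$ misses that cone near $x$, contradicting its density.

For (c), each $\gamma^{-1}(X_j)$ has countably many isolated points. At any other point $t$ of this set where $\gamma$ is differentiable,
$$f(\gamma(t'))=T_{\gamma(t)}(\gamma(t'))+O(|t'-t|^2)$$
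as $t'\to t$ within the set. Take difference quotients. ∎

**Proposition 5 (Chain Rule).** *Let $f_1,\dots,f_n:\mathbb R^N\to\mathbb R$ have intensional $k$-jets $(T^l_x)$, and let $g:\mathbb R^n\to\mathbb R$ have one, $(S_v)$. Put $f=\langle f_1,\dots,f_n\rangle$. The degree-$k$ Taylor polynomials at $x$ of $S_{f(x)}\circ\langle T^1_x,\dots,T^n_x\rangle$ form an intensional $k$-jet of $g\circ f$. It is exact if the given jets are.*

*Proof.* For each choice of sheets $\langle A_l,\varphi_l\rangle$ for the $f_l$ and $\langle B,\psi\rangle$ for $g$, put $\Phi=\langle\varphi_1,\dots,\varphi_n\rangle$ and form the sheet
$$\Big\langle\,\bigcap_lA_l\cap\Phi^{-1}(B),\ \psi\circ\Phi\Big\rangle.$$
There are countably many of these. Given $x$, take the sheets osculated by the $T^l_x$ and by $S_{f(x)}$. As $x'\to x$ in the new set, $\Phi(x')$ lies in $B$ within $O(|x'-x|)$ of $f(x)$. Hence
$$\psi(\Phi(x'))=S_{f(x)}(\Phi(x'))+O(|x'-x|^{k+1})=S_{f(x)}(T^1_x(x'),\dots,T^n_x(x'))+O(|x'-x|^{k+1}).$$
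Truncation adds an error of the same order. If the given sheets agree with their functions, so do the new ones. ∎

We now compute jets of implicit primitives. Fix a problem and a feasible point $a=(x,y)$ in the piece $A^i$, and write $h$ for $h^i$. A defining function $g$ of $A^i$ is *active* if $g(a)=0$. Every point near $a$ at which all active functions vanish lies in $A^i$.

A *pivot* at $a$ is a tuple $G$ of $r\ge0$ analytic functions vanishing at $a$, together with $r$ unknowns $y_B$ such that $\partial_{y_B}G(a)$ is invertible. Let $u$ denote the other unknowns. Then $(x,u,G)$ are analytic coordinates near $a$. For a coordinate $\xi$ of $x$ or $u$, the partial derivative in this system is
$$\nabla_\xi g=\partial_\xi g-\partial_{y_B}g\,(\partial_{y_B}G)^{-1}\,\partial_\xi G.\tag{1}$$
The *leaf* of the pivot is the manifold through $a$ on which $x$ is fixed and $G=0$. Near $a$ it is parametrised by $u$.

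**Definition 4 (Deflation).** The procedure $\mathrm{Deflate}_k(a)$ sets $E$ to the list of active functions and repeats the following pass.

1. Let $r$ be the rank of $\partial_yE(a)$. In the first pass, or if $r$ has grown, choose a pivot of size $r$ from $E$. Otherwise keep the current pivot.
2. If $\nabla_u^\alpha h(a)=0$ for all $1\le|\alpha|\le k$, return
$$T(x')=\sum_{|\alpha|\le k}\nabla_x^\alpha h(a)\,\frac{(x'-x)^\alpha}{\alpha!}.$$
3. For each $g$ now in $E\cup\{h_1,\dots,h_q\}$ and each $j$ with $\nabla_{u_j}g(a)=0$, add $\nabla_{u_j}g$ to $E$.

Every member of $E$ vanishes at $a$. Each pass is a finite computation on derivatives at the single point $a$, and the solver is never called again.

For the equation in Proposition 1, the guard $y-x$ is active and the first pass returns the derivative $1$. For the minimisation problem, the first pass adds $2(y-x)$ and the second returns $1$.

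**Proposition 6 (Soundness).** *For every problem there are countably many sheets with the following property. Whenever $\mathrm{Deflate}_k(x,y)$ returns $T$, we have $T(x)=h(x,y)$, and $T$ osculates one of the sheets at $x$. For each of these sheets $\langle A,\varphi\rangle$ and each $x\in A$, $\varphi(x)=h(x,y)$ for some feasible $(x,y)$.*

*Proof.* Every function that can enter $E$ arises from the defining functions and the $h^i$ by finitely many uses of (1), each involving only discrete choices. So only countably many pairs of a piece and a pivot occur over all feasible points. Fix one pair. On the open set where $G$ is defined and $\partial_{y_B}G$ is invertible, let
$$C=\{a\in A^i: G(a)=0,\ \nabla_u^\alpha h(a)=0\text{ for }1\le|\alpha|\le k\}.$$
This analytic set contains every point at which the procedure returns with this pair.

Write $I=(-1,1)$. By Lemma 13, $C$ is a countable union of sets $\sigma(I^d\times I^{d'})$ with $\sigma$ analytic. For each of them, the input part of $\sigma(p,t)$ is $\kappa(p,0)$, where $\kappa$ is an analytic diffeomorphism from $I^n$ onto an open subset of $\mathbb R^n$. Fix one such $\sigma$.

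Near a point of $C$, write the restriction of $h$ to $\{G=0\}$ as $H(x,u)$. Along $t\mapsto\sigma(p,t)$, the input is constant and $\partial_uH=0$. So $h(\sigma(p,t))$ does not depend on $t$. Define a sheet by
$$A=\kappa(I^d\times\{0\}),\qquad\varphi(\kappa(p,\tilde p))=h(\sigma(p,0)).$$
It satisfies the last assertion of the proposition.

Suppose the procedure returns $T$ at $a=\sigma(p,t)$, which has coordinates $(x,u)$. Then $T$ is the Taylor polynomial of $H(\cdot,u)$ at $x$, so $T(x)=h(a)$. For $x'=\kappa(p',0)$ near $x$, let $(x',u')$ be the coordinates of $\sigma(p',t)$. We have $|u'-u|=O(|x'-x|)$ and $H(x',u')=\varphi(x')$. Since $\sigma(p',t)\in C$, the derivatives of $H(x',\cdot)$ of orders $1$ to $k$ vanish at $u'$. Taylor's formula about $u'$ gives
$$H(x',u)=\varphi(x')+O(|x'-x|^{k+1}).$$
Thus $T$ osculates the sheet at $x$. ∎

**Proposition 7 (Termination).** *$\mathrm{Deflate}_k$ terminates at every locally optimal point.*

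*Proof.* Suppose it runs forever at a feasible point $a$. The rank is nondecreasing and at most $m$, so the pivot is eventually constant. Let $L$ be its leaf.

From then on, $\partial_yg(a)$ lies in the row space of $\partial_yG(a)$ for every $g\in E$. By (1), $\nabla_{u_j}g(a)=0$ for all $j$, and step 3 adds all these derivatives to $E$. By induction, $\nabla_u^\alpha g(a)=0$ for every $\alpha$. By analyticity, each function that ever enters $E$ vanishes on $L$ near $a$. This has two consequences:

(i) The active functions vanish on $L$ near $a$, so $L\subseteq A^i$ near $a$.

(ii) Each $h_l$ is either constant on $L$ near $a$ or has $\nabla_uh_l(a)\ne0$. Indeed, if $\nabla_uh_l(a)=0$, then all $\nabla_{u_j}h_l$ enter $E$ and so vanish on $L$ near $a$.

Since the test in step 2 fails, some $h_l$ is not constant on $L$ near $a$. Take the first such $l$. By (i) and (ii), there are feasible points arbitrarily near $a$ with the same input, the same $h_1,\dots,h_{l-1}$, and smaller $h_l$. So $a$ is not locally optimal. ∎

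The procedure also terminates at many points that are not locally optimal. Outside a thin set of inputs, it terminates wherever the feasible point determines a derivative at all.

**Proposition 8 (Converse).** *For every problem with $n\ge1$ there is a thin set $Z$ with the following property. If $x\notin Z$ and $\mathrm{Deflate}_k$ runs forever at $(x,y)$, then there are analytic maps $s_1,s_2$ near $x$, with feasible graphs through $(x,y)$, such that $h(\cdot,s_1(\cdot))$ and $h(\cdot,s_2(\cdot))$ have different derivatives at $x$.*

The proof is in Appendix A.

## 4 Correctness of Autodiff Systems

We take the language of [1] over inputs $x_1,\dots,x_N$,
$$e::=c\mid x_i\mid\mathtt f(e_1,\dots,e_n)\mid\mathtt{if}\ (e_1>0)\ e_2\ e_3,$$
and now let $\mathtt f$ range over all implicit primitives. A program denotes a function $[\![e]\!]:\mathbb R^N\to\mathbb R$ in the usual way.

We define a polynomial $[\![e]\!]^kx$ by induction on $e$:

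- Constants and variables give constant and coordinate polynomials.
- A conditional gives the polynomial of the branch taken at $x$.
- For $\mathtt f(e_1,\dots,e_n)$, let $v$ be the vector of argument values and $s$ the solver of $\mathtt f$. Compose the relevant coordinate of $\mathrm{Deflate}_k(v,s(v))$ with the polynomials $[\![e_l]\!]^kx$, and truncate to degree $k$ at $x$.

We place two requirements on an autodiff system. First, it uses deflation as the derivative rule of each primitive. If the problem is given by programs of [1], one evaluation at the solver's answer reveals the piece and its defining conditions, by the construction in the proof of [1, Proposition 11]. Second, the system combines these rules by the chain rule, so that it returns the derivatives of $[\![e]\!]^kx$ at $x$. For $k=1$ this is the second requirement of [1], and it allows both forward and reverse mode.

**Theorem 9.** *For every program $e$ over implicit primitives and every $k\ge1$, the computation of $[\![e]\!]^kx$ terminates at every $x$, and $([\![e]\!]^kx)_x$ is an intensional $k$-jet of $[\![e]\!]$. Its sheets can be chosen independently of the solvers. If all primitives in $e$ are determinate, the jet is exact.*

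*Proof.* By Propositions 6 and 7, deflation terminates on every primitive call and gives an intensional $k$-jet of the primitive. Its sheets depend only on the problem. For a determinate primitive the jet is exact, by the last assertion of Proposition 6.

Now use induction on $e$. A constant or a variable has an exact jet with one sheet, defined on all of $\mathbb R^N$. A primitive application is handled by Proposition 5, which builds the new sheets from the old ones alone. A conditional has the same value and polynomial as an application of the determinate PAP primitive with pieces $\langle\{v_1>0\},v_2\rangle$ and $\langle\{v_1\le0\},v_3\rangle$. ∎

**Corollary 10.** *A system meeting the two requirements is correct for programs over implicit primitives. For every program $e$ and order $k$:*

*(a) It returns the derivatives of $[\![e]\!]$ up to order $k$ at almost every input where $[\![e]\!]$ is $k$ times differentiable.*

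*(b) If the solvers are Borel, $[\![e]\!]$ has an approximate Taylor polynomial of degree $k$ almost everywhere, and the system returns it.*

*(c) Its first-order output satisfies the chain rule along every curve, as in Proposition 4(c).*

*(d) If the primitives are determinate, then outside a thin set $[\![e]\!]$ is locally analytic and the system returns its standard derivatives.*

*Proof.* Combine Theorem 9 with Proposition 4. For (b), Borel solvers make $[\![e]\!]$ Borel. ∎

When $m=0$, deflation returns the Taylor polynomial of the current piece, whose gradient is the intensional derivative of the given representation. So (d) contains the almost-everywhere correctness theorem of [1]. By Proposition 3, "approximate" cannot be removed from (b).

**Remark 1 (Loops and Partial Solvers).** A countable union of countable families of sheets is countable. Hence (a)–(c) extend to any language in which each terminating run of a program unfolds to one of countably many expressions, and autodiff differentiates that expression. They also extend to partial solvers. In both cases, extend the function and its polynomials by zero and add the sheet $\langle\mathbb R^N,0\rangle$. For (b), assume that the extended function is measurable.

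**Remark 2 (Deflation in Practice).** Common degenerate problems need few passes.

Suppose that, for each fixed input, the defining functions and the $h^i$ are affine in $y$. Then $E$ vanishes on the first leaf. On that leaf $h$ is affine and lexicographically minimal at $a$, hence constant, so the first pass returns. This covers degenerate linear programs and isolated equilibria of ReLU layers.

If $h_1$ is instead quadratic in $y$, the first pass either returns or adds $\nabla_uh_1$, which is affine in $y$. All of $E$ stays affine in $y$ and vanishes on the next leaf, so $h_1$ is constant there and the second pass returns. This covers degenerate quadratic programs and the Lasso.

## 5 Related Work and Discussion

Mazza and Pagani [2] and Huot et al. [3] proved almost-everywhere correctness for recursive and higher-order programs. Bolte and Pauwels [4, 5] and Traoré [6] obtained correctness through conservative fields. All of these works start from primitives whose derivative rules are given.

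Two results on solvers are closest to ours. Bolte, Le, Pauwels and Silveti-Falls [7] justify implicit differentiation of path-differentiable equations, provided that every matrix in a conservative Jacobian is invertible in the unknowns. Bolte, Pauwels and Traoré [8] justify the adjoint formula for optimal values of definable problems. They allow non-unique solutions, but assume a constraint qualification. Solution manifolds in bilevel problems are treated in [9, 10] under Morse–Bott-type conditions.

Theorem 9 needs none of these conditions. It covers solutions as well as values, discontinuous data, and derivatives of every order. In exchange it requires PAP data, and it does not produce a conservative field as [7, 8] do.

Several of our tools are borrowed. Enlarging a singular system by tangential derivatives goes back to the Jacobian extensions of Thom and Boardman [11], and is called deflation in numerical algebraic geometry [12–14]. The fact that the process stabilises on a manifold, used in Proposition 7, underlies Wilkie's desingularisation argument [15] and the isosingular sets of Hauenstein and Wampler [13]. Sheets adapt the representations of [1], and osculation is a higher-order relative of the projection formula of [16]. Our contribution is the stopping test on the outputs, the proof that it yields composable jets, and its termination at every local optimum.

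The theorem has limits. It assumes exact real arithmetic and exact solutions, and we give no general cost bound. Proposition 2 shows that the order of differentiation cannot be bounded in advance.

Implicit primitives compose freely, but they may not occur inside the problem of another primitive. This restriction cannot be lifted in general. Let $W:\mathbb R\to\mathbb R$ be continuous, and take polynomials $p_j$ within $2^{-j}$ of $W$ on $[-j,j]$. Let $o(x,y,t)=-1$ if $t=j\in\mathbb Z_{>0}$, $|x|\le j$ and $|y-p_j(x)|>2^{-j}$, and let $o=0$ otherwise. Then $o$ is PAP, and $\min_to(x,y,t)=0$ has the unique solution $y=W(x)$. A continuous $W$ can be nowhere approximately differentiable [17], so Corollary 10(b) would fail.

We end with gradient descent. Lee et al. [1, §5] conjectured that, for a locally Lipschitz PAP function, descent along an intensional derivative from a random starting point almost surely converges to Clarke critical points. Huot et al. [3] gave a counterexample for a fixed learning rate. With a generic scaling of the steps, positive results are known for finitely many pieces [5, 6] and for differentiable objectives [3]. In general, randomising the steps does not rescue the conjecture.

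**Proposition 11.** *There are a Lipschitz PAP function $f:\mathbb R^2\to\mathbb R$, an intensional derivative $df$, an open annulus $\Omega$ and $\bar\eta>0$ with the following property. Let $0<\eta_t\le\bar\eta$, $\eta_t\to0$, $\eta_{t+1}/\eta_t\to1$ and $\sum_t\eta_t=\infty$. For every $z_0\in\Omega$, the sequence $z_{t+1}=z_t-\eta_t\,df(z_t)$ is bounded and accumulates at every point of the unit circle. An arc of that circle contains no Clarke critical point. Moreover, $f$ has no conservative field.*

The proof is in Appendix B. The hypotheses cover all schedules $c/(t+1)^\beta$ with $0<c\le\bar\eta$ and $0<\beta\le1$. The last assertion shows that Theorem 9 cannot be strengthened to conservativity, even for Lipschitz functions. Pathological subgradient sequences for other classes of functions appear in [18, 19].

## Broader Impact

This work is theoretical. It may help designers of autodiff systems handle degenerate solver calls, but it gives no guarantee for floating-point implementations.

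## A Proofs for Results in §3

The two lemmas below are standard. We include their proofs for completeness.

**Lemma 12.** *If $g$ is analytic and not identically zero on a connected open set, then its zero set is thin.*

*Proof.* At each zero, some derivative of $g$ is nonzero. Taking one of least order shows that the point lies in one of the analytic hypersurfaces $\{\partial^\alpha g=0,\ D\partial^\alpha g\ne0\}$. ∎

Let $\pi(x,y)=x$. A *box* is the image of an analytic embedding $\sigma:I^d\times I^{d'}\to\mathbb R^n\times\mathbb R^m$ such that $\pi(\sigma(p,t))=\kappa(p,0)$ for some analytic diffeomorphism $\kappa$ from $I^n$ onto an open set.

**Lemma 13.** *Every analytic subset of $\mathbb R^n\times\mathbb R^m$ is a countable union of boxes.*

*Proof.* Split the set according to which defining functions vanish, and take the sum of their squares. It then suffices to treat the zero set of one analytic function $g$ on an open set $U$. We prove, by induction on dimension, that $V\cap\{g=0\}$ is a countable union of boxes for every analytic submanifold $V\subseteq U$. Dimension zero is immediate. By second countability, we may assume that $V$ is a single connected chart.

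If $g$ is not identically zero on $V$, Lemma 12 covers its zeros by countably many lower-dimensional submanifolds of $V$, and the induction hypothesis applies.

Otherwise, let $d$ be the largest rank of $\pi|_V$. By the analytic constant rank theorem, the open subset where the rank is $d$ is a countable union of boxes. The rest of $V$ lies in the zero set of a $d\times d$ minor that is not identically zero. Apply Lemma 12 and the induction hypothesis again. ∎

*Proof of Proposition 8.* Consider each of the countably many pairs of a piece $A^i$ and a pivot. Restrict to the open set where $G$, $h^i$ and the defining functions of $A^i$ are defined and $\partial_{y_B}G$ is invertible. Cover $\{G=0\}$ by countably many charts in which $(x,u)$ ranges over a product of two balls. For each chart and each defining function $g$ that is not identically zero on it, choose $u_0$ with $g(\cdot,u_0)\not\equiv0$. Let $Z$ be the union of the zero sets of these functions $g(\cdot,u_0)$. It is thin by Lemma 12.

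Suppose the procedure runs forever at $a=(x,y)$, where $x\notin Z$. Take the final pivot and a chart containing $a$, in which $a$ has coordinates $(x,u)$. By (i) in the proof of Proposition 7, each active $g$ has $g(x,\cdot)=0$ near $u$, and hence on the whole ball. Since $x\notin Z$, $g$ vanishes on the entire chart. So every point of the chart near $a$ lies in $A^i$.

By (ii) and the failure of step 2, $\nabla_{u_j}h(a)\ne0$ for some $j$. In the chart, the maps $x'\mapsto(x',u)$ and $x'\mapsto(x',u+(x'_1-x_1)e_j)$ give the required $s_1$ and $s_2$. ∎

## B Proof of Proposition 11

The iterates will bounce across the unit circle. After each bounce, fine slanted grooves push them forward.

**The function.** Write $z=(1+\rho)(\cos\theta,\sin\theta)$. Let $\varepsilon=1/100$, let $M$ be a large integer, and put $K=M^3$. Define
$$\chi(\theta)=\min(1,\max(0,3-4\cos\theta)).$$
Set $w=0$ for $\rho\le0$. On the *layer* $2^{-j}<\rho\le2^{1-j}$, for $j\ge2$, set
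$$w=\tfrac14\min\{\operatorname{dist}(\theta+\rho,\lambda_j\mathbb Z),\ \rho-2^{-j},\ 2^{1-j}-\rho\},\qquad\lambda_j=2\pi\,2^{-j}/M.$$
Then $w$ is continuous and $2\pi$-periodic in $\theta$, its partial derivatives are bounded by $1/4$, and $0\le w\le|\rho|/M$. Let
$$f=-\varepsilon\sin\theta+\max(\rho,-K\rho)+\chi w$$
on $\Omega=\{|\rho|<1/4\}$. Extend $f$ to the plane by multiplying this formula by a piecewise linear cutoff in $\rho$ that equals $1$ on $\Omega$ and vanishes for $|\rho|\ge1/2$.

The result is Lipschitz. It is PAP because polar coordinates and the formula are PAP, and PAP functions compose [1, Proposition 9]. Let $df$ differentiate one of the analytic formulas in force at each point, using the formula for $\rho\le0$ on the circle. On $\Omega$ we have $|f_\theta|\le1/3$. Also $f_\rho\in[3/4,5/4]$ for $\rho>0$, and $f_\rho=-K$ for $\rho\le0$.

**Cycles.** Lift $\theta$ to $\mathbb R$. One step satisfies
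$$\Delta\rho=-\eta_tf_\rho+O_K(\eta_t^2),\qquad\Delta\theta=-\eta_tf_\theta/(1+\rho)^2+O_K(\eta_t^2).$$
Choose $\bar\eta$ small in terms of $K$. A step from $\rho>0$, called a *descent*, then lowers $\rho$ by between $\eta_t/2$ and $2\eta_t$. A step from $\rho\le0$, called a *kick*, raises it by between $K\eta_t/2$ and $2K\eta_t$. So the iterates stay in $\Omega$. Both kinds of step recur, since $\sum\eta_t=\infty$.

Consider a late kick, with step size $\eta$, that follows a descent. The previous step size and the next $8K$ are within a factor $2$ of $\eta$. The kick starts above $-4\eta$, so it lands in $[K\eta/4,2K\eta]$. Between $K/16$ and $8K$ descents follow, each lowering $\rho$ by between $\eta/4$ and $4\eta$. Call the kick and these descents a *cycle*. In particular, $\rho_t\to0$.

Below, constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $t\to\infty$ with $M$ fixed.

**Most descents make progress.** Let $V=\theta-\chi w$, so that $V=\theta$ at both ends of a cycle. A *cell* is the set of points of a layer $j$ that are more than $\lambda_j/2$ from its edges and have $\theta+\rho$ strictly between two given consecutive multiples of $\lambda_j/2$. On a cell, $w=\pm(\theta+\rho)/4+\text{const}$.

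Call a descent *good* if both of its ends lie in one cell. For a good descent put $b=\pm\chi(\theta_t)/4$, with the sign of that cell. Then
$$\Delta\theta=\eta_t(\varepsilon\cos\theta_t-b+o(1)),\qquad\Delta\rho=-\eta_t(1+b+o(1)),$$
and $\Delta(\chi w)=b(\Delta\theta+\Delta\rho)+o(\eta_t)$. Therefore
$$\Delta V/\eta_t=(1-b)\,\varepsilon\cos\theta_t+2b^2+o(1).$$
If $\cos\theta_t\ge1/2$, the main term is at least $3\varepsilon/8$. Otherwise $|b|=1/4$, and it is at least $1/8-5\varepsilon/4$. So each late good descent raises $V$ by at least $\varepsilon\eta/8$.

Any other descent changes $V$ by $O(\eta)$. The kick changes it by $O(M^2\eta)$, because $w\le2K\eta/M$ where it lands.

**Few descents are bad.** In one cycle, $O(K/M)$ descents start at $\rho\le K\eta/M$. The others start in one of $O(\log M)$ layers, whose values $\lambda_j$ sum to $O(K\eta/M)$.

During a late descent, $\theta+\rho$ strictly decreases, by at most $2|\Delta\rho|$. Within layer $j$ it therefore meets $O(M)$ multiples of $\lambda_j/2$, and each of them spoils at most two steps. A further $O(1+\lambda_j/\eta)$ steps leave the layer or have an end within $\lambda_j/2$ of its edges. In total, $O(K/M+M\log M)=O(M^2)$ descents are not good.

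**Conclusion.** Over a late cycle, $\theta$ increases by at least
$$\big(K/16-O(M^2)\big)\,\varepsilon\eta/8-O(M^2\eta).$$
Fix $M$ so large that this is at least $\varepsilon K\eta/256$. The step sizes in the cycle sum to at most $17K\eta$, so $\theta_t$ is unbounded above. Since $\Delta\theta\to0$ and $\rho_t\to0$, every point of the unit circle is an accumulation point.

Where $\cos\theta>3/4$ we have $\chi=0$ and $f_\theta=-\varepsilon\cos\theta$. Every Clarke subgradient on that arc has a nonzero tangential component, so no point of the arc is critical.

Where $\cos\theta<1/2$, gradients with the two tangential components $-\varepsilon\cos\theta\pm1/4$ accumulate at every point of the circle. The Clarke subdifferential thus violates the chain rule along that arc. A locally Lipschitz function has a conservative field only if all its Clarke subgradients satisfy the chain rule almost everywhere along every absolutely continuous curve [4]. Hence $f$ has none. ∎
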